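# On the Price of Not Knowing the Filter in Spatial Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete-time signal of length $n$ is observed in Gaussian white noise. It is the output of an unknown linear filter of order $s$ whose input lies in the unit ball of $\ell_p$. We compare estimates, filter by filter, with the minimax quadratic risk available when the filter is known. With unrestricted computation this risk can be attained up to a factor arbitrarily close to one and an additive term of order $s\ln n$. We construct a polynomial-time estimate which does the same for $p=2$, with the term $s\ln^2n$, and which for every $p>0$ loses at most a factor of order $s^{(1-p/2)_+}\ln^3n$. Assuming the planted clique conjecture, we prove that every polynomial-time estimate loses a positive power of $s$ when $p<2$, and that the exponent $1-p/2$ cannot be reduced when $p\le1$.

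## 1 Introduction

This paper asks how much accuracy is lost in estimating the output of a linear filter when the filter is unknown. The statistical problem is the following:

*from the observations*
$$y_t=x_t+\xi_t,\qquad t\in[n]=\{1,\dots,n\},\tag{1}$$
*where the $\xi_t$ are independent standard complex Gaussian variables, $\mathbf E|\xi_t|^2=1$, recover $x\in\mathbf C^n$ under the loss $\|\hat x-x\|_2^2$.*

A *filter of order $s$*, $1\le s<n$, is a pair $F=(q,r)$ of nonzero complex polynomials of degree at most $s$. For $0<p\le\infty$, let $W_F^p$ consist of all $x\in\mathbf C^n$ such that
$$\sum_{j=0}^sq_jx_{t-j}=\sum_{j=0}^sr_jg_{t-j},\qquad s<t\le n,\tag{2}$$
for some input $g\in\mathbf C^n$ with $\|g\|_p\le1$. For $r=1$ this is a linear difference inequality. The size of the input and the noise level are absorbed in the scale of $q$. Nothing is assumed about stability, separation of roots or initial conditions. Put
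$$\mathcal R(\hat x;F,p)=\sup_{x\in W_F^p}\mathbf E\|\hat x-x\|_2^2,\qquad R(F,p)=\inf_{\hat x}\mathcal R(\hat x;F,p).$$
Thus $R(F,p)$ is the risk of a statistician who knows the filter.

Estimation under a differential inequality with an unknown operator was introduced by Nemirovski [15]. Goldenshluger and Nemirovski [9] made the estimate spatially adaptive, which is what inhomogeneous inputs ($p<2$) require. Their bounds refer to the least favourable operator of a given order, and their constants grow exponentially with the order. The oracle inequalities of [11, 10], which compare with convolution estimates, have polynomial dependence on the order. For zero input, Ostrovskii [17] obtained a tractable estimate with risk linear in $s$ up to logarithms. These results leave a basic question open: *can one do nearly as well, for each filter, as if that filter were known, and can one do so efficiently?*

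The first answer is yes. For every $p$ and $\varepsilon$, one estimate has risk at most $(1+\varepsilon)R(F,p)+C_{p,\varepsilon}\,s\ln n$ for all $F$ (Theorem 4). Since $R(F,p)\ge s$, the loss is at most logarithmic.

The second answer depends on $p$. Let $\kappa^*(p)$ be the infimum of those $\kappa\ge0$ for which some polynomial-time estimate and some constant $A$ satisfy
$$\mathcal R(\hat x;F,p)\le A\,s^{\kappa}(\ln n)^A\,R(F,p)\qquad\text{for all }n\text{ and }F.$$
Theorems 3 and 5 give the following bounds.

| Range of $p$ | Upper bound on $\kappa^*(p)$ | Lower bound, under the planted clique conjecture |
|---|---|---|
| $0<p\le1$ | $1-p/2$ | $1-p/2$ |
| $1<p<2$ | $1-p/2$ | $\max\{2-\frac{3p}2,\ \frac{2-p}{5p-2}\}>0$ |
| $2\le p\le\infty$ | $0$ | $0$ |

Under the conjecture, therefore, efficient adaptation at a polylogarithmic price is possible if and only if $p\ge2$, and for the total variation classes ($p=1$) the exponent is exactly $1/2$. All the upper bounds in the table come from a single estimate, which knows neither $F$, $s$ nor $p$. For $p=2$ it also attains $R(F,2)$ with a factor arbitrarily close to one, up to an additive term of order $s\ln^2n$ (Theorem 2).

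Three comments are in order.

1) Our estimate, like that of [9], learns the filter afresh on each segment of the time axis. This looks wasteful, since all segments share one filter, and Theorem 4 confirms that statistically it is. The lower bound says that for $p\le1$ no efficient way of pooling the segments improves the exponent. This holds already for $r=1$, and even if an arbitrary additive polynomial in $s$ is allowed.

2) For small $p$ our problem is the denoising form of sparse blind deconvolution. Efficient methods for that problem, such as [12, 20], rely on random inputs and on conditions on the filter. The lower bound shows that, under the conjecture, near-optimal denoising is not efficiently achievable without assumptions of some kind.

3) Several tools are borrowed. The local estimate applies the shrinkage rule of Efron and Morris [8] to a Hankel matrix and averages as in [5]; see also [22]. An oracle inequality for this rule with independent entries is in [14]. Splitting the observation comes from [16], selection of partitions from [3, 6], and averaging window operators over shifts from [17]. Theorem 2 uses the weights of Pinsker [18]; sharp adaptation in a known basis goes back to [7]. The passage from planted clique to a Gaussian submatrix follows [2, 13, 4]. The new ingredients are the comparison of local approximation errors with $R(F,p)$ for an arbitrary filter, a covering of the set of filters that is insensitive to conditioning, and the realization of a hidden submatrix by a filter of nearly minimal order.

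Section 2 describes the estimate. Section 3 states the upper bounds and proves the lower bound. Section 4 lists what remains open, and the Appendix contains the remaining proofs.

## 2 The estimate

### 2.1 Preliminaries

Throughout, $n\ge4$, and $O(1)$ denotes a positive absolute constant. A *segment* is a set of consecutive integers, and $x_I$ is the restriction of $x$ to $I$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. Estimates may be randomized.

**Splitting the observation.** If $\sum_{i\le k}\sigma_i^{-2}=1$, then (1) can be turned into $k$ independent observations of $x$ with noise variances $\sigma_i^2$. Append $k-1$ artificial standard noises to $y$, apply an orthogonal $k\times k$ matrix with first column $(\sigma_i^{-1})$, and multiply the $i$-th result by $\sigma_i$.

**Selection.** We use the following standard fact.

**Lemma 1** *Let $z=x+\sigma\xi$ and $0<\varepsilon<1$. Let finitely many deterministic vectors $u_m$ carry weights $w_m$ with $\sum_me^{-w_m}\le1$, and let $\hat m$ minimize $\|z-u_m\|_2^2+\sigma^2w_m/\varepsilon$. Then*
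$$(1-\varepsilon)\,\mathbf E\|u_{\hat m}-x\|_2^2\le\min_m\{\|u_m-x\|_2^2+\sigma^2w_m/\varepsilon\}.$$

**Proof.** Put $v_m=u_m-x$ and $Z=\max_m[2\sigma\,\mathrm{Re}\langle\xi,v_m\rangle-\varepsilon\|v_m\|_2^2-\sigma^2w_m/\varepsilon]$. Then $\mathbf Ee^{\varepsilon Z/\sigma^2}\le\sum e^{-w_m}\le1$, so $\mathbf EZ\le0$. By the choice of $\hat m$, for every $m$,
$$(1-\varepsilon)\|v_{\hat m}\|_2^2-Z\le\|v_m\|_2^2-2\sigma\,\mathrm{Re}\langle\xi,v_m\rangle+\sigma^2w_m/\varepsilon.$$
Take expectations. ∎

### 2.2 The adaptive estimate

The estimate has one design parameter $\varepsilon\in[1/n,1/4]$. Split $y$ into $y'$ and $y''$, with noise variances $\sigma^2=1+\varepsilon$ and $1+1/\varepsilon$.

#### 2.2.1 Estimates on blocks

A *block* is a pair $(I,T)$, where $I$ is a segment, $T$ is a positive integer, and the segment $I^+$, obtained by adding $T-1$ points to each end of $I$, lies in $[n]$. The *windows* of the block are the $J=|I|+T-1$ segments $w$ of length $T$ which meet $I$.

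Let $Y$ be the $T\times J$ matrix with columns $y'_w$, and put
$$\tau=\sigma^2\left[(1+\varepsilon)J+c_0\varepsilon^{-1}T\ln n\right],$$
where $c_0$ is a large absolute constant. Let $\hat S$ be obtained from $YY^*$ by replacing each eigenvalue $a$ with $(1-(1+2\varepsilon)\tau/a)_+$, zero remaining zero. Each $t\in I$ is represented by exactly $T$ entries of $Y$. The block estimate of $x_t$ is the average of the corresponding entries of $\hat SY$.

#### 2.2.2 The estimate $\hat x$

A *partition* is a family of blocks whose segments $I$ partition $[n]$. Joining the block estimates gives a vector $u$. We define $\hat x$ as the vector $u$ which minimizes, over all partitions,
$$\|y''-u\|_2^2+\varepsilon^{-1}(1+\varepsilon^{-1})\ln(2n^3)\times(\text{number of blocks}).$$
There are at most $n^3$ blocks and the criterion is additive over blocks. Hence $\hat x$ is found in polynomial time by eigendecompositions and dynamic programming.

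### 2.3 Auxiliary result

For a block, put
$$\Phi(I,T)=\min_{S\in\mathbf C^{T\times T}}\frac1T\sum_w\left(\|x_w-Sx_w\|_2^2+\|S\|_{\rm F}^2\right).$$
This is the normalized risk of the best linear map applied to all windows of the block.

**Theorem 1** *For every $x\in\mathbf C^n$ and every partition,*
$$\mathbf E\|\hat x-x\|_2^2\le\sum_{(I,T)}\left[\Big(1+O(1)\varepsilon+O(1)\frac{T\ln n}{\varepsilon|I|}\Big)\Phi(I,T)+O(1)\frac{\ln n}{\varepsilon^2}\right].\tag{3}$$

## 3 Nonparametric regression

### 3.1 Classes of signals

The $n-s$ equations (2) with $g=0$ are linearly independent. So $W_F^p$ contains a subspace of dimension $s$, and
$$s\le R(F,p)\le n.\tag{4}$$

**Example 1** [Smooth and modulated signals] For $q=L^{-1}(1-z)^s$ and $r=1$ we get the discrete Sobolev classes, and for $p=1$ the total variation classes. Taking $q=L^{-1}(1-e^{\mathbf i\omega}z)^s$ modulates these signals by an arbitrary frequency $\omega$.

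**Example 2** [Differential inequalities, $p=2$] Let $P$ be a monic polynomial with roots $\zeta_1,\dots,\zeta_s$, and let $h=1/(n-1)$. Assume that no two distinct roots differ by a multiple of $2\pi\mathbf i/h$. Then the samples $x_t=f((t-1)h)$ of the functions with $\|P(d/du)f\|_{L_2[0,1]}\le L$ form exactly a class $W_F^2$.

Indeed, take $q=\prod_j(1-e^{\zeta_jh}z)$. The solutions of (2) with $g=0$ are the sampled solutions of $P(d/du)f=0$. As in the proof of [9, Lemma 5], the left hand sides of (2) are the inner products of $P(d/du)f$ with consecutive shifts of one nonzero function supported on an interval of length $sh$. The Gram matrix of these shifts is banded Toeplitz, with a nonnegative symbol. The Fejér–Riesz theorem writes $L^2$ times this symbol as $|r|^2$. The two sets of admissible left hand sides are then the same ellipsoid.

### 3.2 Adaptive estimate: quality for $p=2$

**Theorem 2** *For every filter $F$ of any order $s<n$,*
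$$\mathcal R(\hat x;F,2)\le(1+O(1)\varepsilon)\,R(F,2)+O(1)\,\varepsilon^{-2}s\ln^2n.$$

With $\varepsilon$ of order $1/\ln n$, the estimate is thus asymptotically minimax, with the exact constant, along every sequence of filters for which $R(F,2)/(s\ln^4n)\to\infty$.

### 3.3 Adaptive estimate: quality for all $p$

**Theorem 3** *For every $p\in(0,\infty]$ and every filter $F$ of any order $s<n$,*
$$\mathcal R(\hat x;F,p)\le O(1)\,\varepsilon^{-2}\,s^{(1-p/2)_+}\,(\ln n)^3\,R(F,p).$$

### 3.4 Unrestricted computation

The power of $s$ in Theorem 3 has no statistical cause.

**Theorem 4** *For every $p\in(0,\infty]$ and $\varepsilon\in(0,1/4]$ there is an estimate $\bar x$, depending only on $n,p,\varepsilon$, such that for every filter $F$ of any order $s<n$,*
$$\mathcal R(\bar x;F,p)\le(1+O(1)\varepsilon)\,R(F,p)+C_p\,\varepsilon^{-2}s\ln n.$$

For $s\ll n$, an additive term of order $s\ln(n/s)$ is unavoidable. Filters with a sufficiently small $r$ have $R(F,p)\le s+1$, while their classes together contain all vectors with $s$ nonzero Fourier coefficients.

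### 3.5 Lower bounds

We use the planted clique conjecture in the following form (cf. [2, 4]).

**Conjecture PC.** *Fix $\delta\in(0,1/2)$ and let $K=\lfloor N^{1/2-\delta}\rfloor$. Consider the uniform random graph on $2N$ vertices, and the same graph with a clique added on $2K$ uniformly chosen vertices. There is no randomized polynomial-time test whose acceptance probabilities on these two graphs differ by an amount bounded away from zero as $N\to\infty$.*

A polynomial-time estimate reads the observations to polynomially many bits. The reduction below is written with real numbers. Its rounded output can be sampled in polynomial time up to $o(1)$ in total variation, as in [13].

**Theorem 5** *Assume Conjecture PC, and let $A>0$.*

(i) *Let $0<p\le1$ and $0\le\kappa<1-p/2$. No polynomial-time estimate $\tilde x$ satisfies*
$$\mathcal R(\tilde x;F,p)\le A(\ln n)^A\left[s^\kappa R(F,p)+s^A\right]$$
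*for all $n$ and all filters with $r=1$.*

(ii) *Let $1<p<2$ and $0\le\kappa<\max\{2-\frac{3p}2,\frac{2-p}{5p-2}\}$. No polynomial-time estimate $\tilde x$ satisfies*
$$\mathcal R(\tilde x;F,p)\le A(\ln n)^As^\kappa R(F,p)$$
*for all $n$ and all filters.*

*Both statements hold even if the estimate is given $p$ and $s$.*

The proof uses two lemmas, established in Section 5.6. Call $h\in\ell_1(\mathbf Z)$ an *impulse response* of $F$ if $\sum_jq_jh_{t-j}=r_t$ for all $t\in\mathbf Z$. Write $\hat h(\omega)=\sum_th_te^{-\mathbf i\omega t}$.

**Lemma 2** *If $h$ is an impulse response of $F$, then*
$$R(F,p)\le O(1)\ln n\times\begin{cases}s+\|h\|_2^p,&0<p\le1,\\ s+\|h\|_2^{2-p}\|\hat h\|_\infty^{2p-2},&1\le p\le2.\end{cases}$$
*For $1\le p\le2$ and known $F$, the bound is attained by a convex least squares problem.*

**Lemma 3** *Let $2\le m\le N$ and $\omega_j=2\pi j/m+jN^{-3}$. Let a nonempty set $V\subset[N]$ have at most $d$ elements in each residue class modulo $m$. For every $\eta\in(0,1)$ there is a trigonometric polynomial $Q$ of degree at most $dm$ such that $\mathrm{Re}\,Q>0$ and*
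$$\sup_\omega\Big|\frac1{Q(\omega)}-\sum_{j\in V}\frac1{1-e^{-\eta-\mathbf i(\omega-\omega_j)}}\Big|\le N^{C(d)}.$$
*Here $N$ is large enough in terms of $d$, and $C(d)$ does not depend on $\eta$.*

**Proof of Theorem 5.** Rows of the adjacency matrix will become time windows, and columns will become pulses. The clique then selects both the moments at which the filter is excited and the pulses that make up its response. In this proof, $c$ and $C$ are positive constants independent of $N$.

$1^0$. *From the graph to a Gaussian matrix.* Let $N'\le N$ be such that $k=KN'/N\to\infty$. Take the adjacency matrix between the first $N$ vertices and the next $N'$. In the planted case let $U\subset[N]$ and $V\subset[N']$ be its clique rows and columns. With probability $1-o(1)$ we have $K/2\le|U|\le2K$ and $k/2\le|V|\le2k$. Given their sizes, the two sets are independent and uniform. In the null case put $U=V=\emptyset$.

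Let $\mu=(16\sqrt{\ln N})^{-1}$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $\mathcal N(2\mu,1)$ conditioned on $(-\infty,4\sqrt{\ln N}]$. Then $\varphi_1\le2\varphi$ for large $N$. Replace each edge by a sample from $\varphi_1$ and each non-edge by a sample from $2\varphi-\varphi_1$. A fair bit becomes exactly $\mathcal N(0,1)$, and a clique edge becomes $\mathcal N(2\mu,1)$ up to $N^{-7}$ in total variation.

Add independent standard imaginary parts and divide by $\sqrt2$. Up to $o(1)$ in total variation, the result is
$$Z=\sqrt2\,\mu\,\mathbf 1_{U\times V}+\text{standard complex noise}.$$

$2^0$. *From the matrix to a signal.* In $3^0$ and $4^0$ we specify an order $s$, an integer $T\le N^C$ and explicit sequences $\psi_1,\dots,\psi_{N'}$ supported on $t\ge0$, with the following properties.

(a) $\|\sum_jc_j\psi_j\|_2\le\|c\|_2$ for all $c$, and the part of each $\psi_j$ on $t\ge T$ has norm at most $N^{-3}$.

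(b) In the planted case, with probability at least $c$, the sum $\psi_V=\sum_{j\in V}\psi_j$ satisfies $\|\psi_V\|_2^2\ge ck$ and $\|\psi_V-h\|_2\le N^{-2}$, where $h$ is a shift of an impulse response of a filter of order $s$.

Let $n=NT$ and $t_i=(i-1)T+1$. Let $\Psi$ be the matrix whose column $(i,j)$ is $\psi_j$, truncated to $0\le t<T$ and shifted by $t_i$. By (a), $\|\Psi\|\le1$. Add to $\Psi Z$ independent Gaussian noise of covariance $\mathrm{Id}-\Psi\Psi^*$, split the result into two copies of variance $2$, and divide them by $\sqrt2$. We obtain two independent observations $y,z$ of the form (1), with the signal
$$x=\mu\,\Psi\mathbf 1_{U\times V}.$$

On the event (b), we have $\|x\|_2^2\ge\mathcal E:=cKk/\ln N$. Moreover, $x$ is within $2/N$ of the restriction $x'$ of $\mu\sum_{i\in U}h_{\cdot-t_i}$ to $[n]$. Rescaling $q$, we obtain a filter $F$ whose impulse response is a shift of $\mu|U|^{1/p}h$. Then $x'\in W_F^p$, the input being $|U|$ spikes of height $|U|^{-1/p}$. Since $\|h\|_2^2\le Ck$, Lemma 2 gives
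$$R(F,p)\le C\ln N\times\begin{cases}s+Kk^{p/2},&p\le1,\\ s+Kk^{1-p/2}\|\hat h\|_\infty^{2p-2},&1<p<2.\end{cases}\tag{5}$$

Suppose that $\mathcal R(\tilde x;F,p)=o(\mathcal E)$ uniformly over these filters. Compute $\tilde x$ from $y$, and accept if
$$\|\tilde x\|_2^2\ge\mathcal E/4\qquad\text{and}\qquad\mathrm{Re}\langle z,\tilde x\rangle\ge\|\tilde x\|_2^2/2.$$
In the null case $z$ is pure noise independent of $\tilde x$, and $\mathcal E\to\infty$, so the acceptance probability tends to zero. On the event (b), the laws of $y$ under $x$ and $x'$ differ by $o(1)$ in total variation. Hence $\|\tilde x-x\|_2=o(\|x\|_2)$ with probability $1-o(1)$, and the test accepts with probability $1-o(1)$. This contradicts Conjecture PC.

It remains to construct the $\psi_j$ and to check that the bounds in (i) and (ii) are $o(\mathcal E)$.

$3^0$. *Proof of* (i). Choose $\gamma,\alpha>0$ and an integer $d$ such that
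$$\kappa(1+\gamma)<1-p/2,\qquad\alpha(1+\gamma)(A+2)<1/3,\qquad\gamma(d+1)>1+\gamma.$$
Take $K=\lfloor N^{1/3}\rfloor$ and $N'=\lfloor N^{2/3+\alpha}\rfloor$, so that $k\sim N^\alpha$. Put $m=\lceil k^{1+\gamma}\rceil$ and $s=2dm$. Given $|V|\le2k$, the probability that some residue class modulo $m$ holds more than $d$ elements of $V$ is at most $m(4k/m)^{d+1}=o(1)$.

Let $\eta=N^{-a}$ with an integer $a\ge2C(d)+5$, let $T=\eta^{-2}$, and put
$$\psi_j(t)=\sqrt\eta\,e^{(-\eta+\mathbf i\omega_j)t},\qquad t\ge0.$$
The $\omega_j$ are $N^{-3}$-separated modulo $2\pi$. So the Gram matrix of the $\psi_j$ has diagonal entries $1/2+o(1)$ and off-diagonal entries at most $C\eta N^3$ in modulus. This gives (a), and also $\|\psi_V\|_2^2\ge ck$.

Take $Q$ from Lemma 3 and define $h$ by $\hat h=\sqrt\eta/Q$. Then $\|h-\psi_V\|_2\le\sqrt\eta\,N^{C(d)}\le N^{-2}$. A shift of $h$ is an impulse response of the filter with $r=1$ and $q(e^{-\mathbf i\omega})=\eta^{-1/2}e^{-\mathbf idm\omega}Q(\omega)$, which has order $s$. Thus (b) holds.

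By (5), the bound in (i) is at most
$$(\ln N)^C\left[Kk^{p/2+\kappa(1+\gamma)}+k^{(1+\gamma)(A+2)}\right]=o(\mathcal E).$$

$4^0$. *Proof of* (ii). For $\gamma\in(0,1]$ put $B=\lfloor N^{(1+\gamma)/2}\rfloor$, $b=\lfloor N/B\rfloor$ and $N'=Bb$. Then $K/2\le k\le K$. Index the columns by pairs $(f,a)$ with $1\le f\le B$ and $0\le a<b$. With $w_f=(1-1/B)e^{2\pi\mathbf if/B}$, define
$$G_f(z)=\frac{1-|w_f|}{1-w_fz},\qquad L_{f,a}(z)=\frac{\sqrt{1-|w_f|^2}}{1-w_fz}\Big(\frac{z-\bar w_f}{1-w_fz}\Big)^a.$$
Let $\psi_{f,a}$ be the sequence of Taylor coefficients of $c\,G_fL_{f,a}$.

For fixed $f$, the Laguerre functions $L_{f,a}$ are orthonormal on the unit circle. On that circle $\sum_f|G_f|^2\le C$. By Cauchy–Schwarz, the first part of (a) holds if $c$ is small. On $|z|\le1+1/(2B)$ we have $|G_fL_{f,a}|\le(6B)^{b+2}$, so Cauchy's estimate gives the second part with $T=N^2$.

On the unit circle, $|L_{f,a}|$ lies between $\sqrt B|G_f|$ and $\sqrt{2B}|G_f|$. Therefore all the $\psi_j$ have the same squared norm, which is at least $c$. The sum of $\langle\psi_j,\psi_{j'}\rangle$ over $j\ne j'$ is at least $-\sum_j\|\psi_j\|_2^2$. Hence, given $|V|$,
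$$\mathbf E\|\psi_V\|_2^2\ge c|V|(1-|V|/N').$$
Since $\|\psi_V\|_2^2\le|V|$ always, we get $\|\psi_V\|_2^2\ge ck$ with probability at least $c$.

The generating function of $h=\psi_V$ is rational, with numerator and denominator of degree at most $s=2K(b+1)$. This proves (b). Since $B\ge K$, with probability $1-o(1)$ no value of $f$ occurs more than $\ln N$ times in $V$, and then $\|\hat h\|_\infty\le C\sqrt B\ln N$.

By (5), the ratio of the bound in (ii) to $\mathcal E$ is at most
$$(\ln N)^C(Kb)^\kappa\left[b/K+K^{-p/2}B^{p-1}\right]\le(\ln N)^CN^{e/2+C\delta},$$
where $e=\kappa(2-\gamma)-\min\{\gamma,\ 1-p/2-\gamma(p-1)\}$. The choice $\gamma=1/p-1/2$ gives $e<0$ whenever $\kappa<\frac{2-p}{5p-2}$. The choice $\gamma=1$ gives $e<0$ whenever $\kappa<2-\frac{3p}2$. For small $\delta$ the ratio then tends to zero. ∎

## 4 Concluding remarks

For $1\le p<2$, the bound (5) is attained by convex programming once the filter is revealed. The obstacle in Theorem 5 is therefore ignorance of the filter.

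We have not determined $\kappa^*(p)$ for $1<p<2$; there we only show that, under the conjecture, it is positive. The logarithmic factors in Theorems 2 and 3 are probably not the best possible. Finally, our results concern the quadratic loss and discrete time. The continuous-time classes $\{f:\|P(d/du)f\|_p\le L\}$ are covered only for $p=2$, through Example 2.

## 5 Appendix

### 5.1 Proof of Theorem 1

Fix a block and write $Y=X+\Xi$, where $X$ has columns $x_w$.

$1^0$. We claim that $\Theta=(\|\Xi\|^2-\tau)_+$ satisfies $\mathbf E\Theta\le1$.

Let $\sigma\zeta$ be the noise of $y'$ on $I^+$, extended by zeros, and let $c_k=\sum_t\zeta_{t+k}\bar\zeta_t$. Appending the incomplete windows as extra columns shows that $\sigma^{-2}\Xi\Xi^*$ is dominated by the Toeplitz matrix $(c_{a-b})_{a,b\le T}$. Hence
$$\sigma^{-2}\|\Xi\|^2\le\max_\omega f(\omega),\qquad f(\omega)=\sum_{|k|<T}c_ke^{\mathbf ik\omega}.$$
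By Bernstein's inequality for trigonometric polynomials, the maximum of $\big|f-|I^+|\big|$ is at most twice its maximum over $8T$ equispaced points.

At each point, $f$ is a Hermitian form in $\zeta$. Its matrix has trace $|I^+|=J+T-1\le2J$, norm at most $2T$, and squared Frobenius norm at most $4TJ$. By the standard tail bound for Gaussian quadratic forms, for $u\ge1$ we have, with probability at least $1-16Te^{-u}$,
$$\sigma^{-2}\|\Xi\|^2\le J+O(1)\big(\sqrt{TJu}+Tu\big)\le(1+\varepsilon)J+O(1)Tu/\varepsilon.$$
Since $T\le n$ and $\varepsilon\ge1/n$, integration proves the claim for large $c_0$.

$2^0$. The matrix $\hat S$ minimizes
$$\|Y-SY\|_{\rm F}^2+2(1+2\varepsilon)\tau\,\mathrm{tr}\,S$$
over Hermitian $S$ with $0\preceq S\preceq\mathrm{Id}$, as one sees in an eigenbasis of $YY^*$. With $\ell(S)=\|SY-X\|_{\rm F}^2$ we have the identity
$$\|Y-SY\|_{\rm F}^2=\|\Xi\|_{\rm F}^2+\ell(S)-2\,\mathrm{tr}(S\Xi\Xi^*)+2\,\mathrm{Re}\langle\Xi,X-SX\rangle.$$

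Put $H=XX^*+\sigma^2J\,\mathrm{Id}$, $S^\circ=XX^*H^{-1}$ and $D=\mathrm{tr}\,S^\circ$. Completing the square, for every matrix $S$,
$$\rho(S):=\|X-SX\|_{\rm F}^2+\sigma^2J\|S\|_{\rm F}^2=\sigma^2JD+\|(S-S^\circ)H^{1/2}\|_{\rm F}^2.\tag{6}$$
In particular, $JD\le T\,\Phi(I,T)$.

Comparing the criterion at $\hat S$ and at $S^\circ$ gives
$$\ell(\hat S)+4\varepsilon\tau\,\mathrm{tr}\,\hat S\le\ell(S^\circ)+2(1+2\varepsilon)\tau D-2\,\mathrm{tr}(S^\circ\Xi\Xi^*)+2T\Theta+2\,\mathrm{Re}\langle\Xi,(\hat S-S^\circ)X\rangle.$$
By (6), the last term is at most $\varepsilon\rho(\hat S)+\varepsilon^{-1}\|\Xi X^*H^{-1/2}\|_{\rm F}^2$. Moreover,
$$\rho(\hat S)\le2\ell(\hat S)+2\|\hat S\Xi\|_{\rm F}^2+\sigma^2J\|\hat S\|_{\rm F}^2\le2\ell(\hat S)+3\tau\,\mathrm{tr}\,\hat S+2T\Theta.$$

The entries within any one row or column of $\Xi$ are independent. Therefore $\mathbf E\,\Xi\Xi^*=\sigma^2J\,\mathrm{Id}$, $\mathbf E\ell(S^\circ)=\sigma^2JD$ and $\mathbf E\|\Xi X^*H^{-1/2}\|_{\rm F}^2=\sigma^2TD$. Consequently,
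$$(1-2\varepsilon)\,\mathbf E\ell(\hat S)\le\left[2(1+2\varepsilon)\tau-\sigma^2J+\sigma^2T/\varepsilon\right]D+3T.$$

$3^0$. By convexity, the squared error of the block estimate on $I$ is at most $\ell(\hat S)/T$. Its expectation is thus at most
$$\Big(1+O(1)\varepsilon+O(1)\frac{T\ln n}{\varepsilon J}\Big)\Phi(I,T)+6.$$
Apply Lemma 1 conditionally on $y'$, giving a partition into $k$ blocks the weight $k\ln(2n^3)$. This yields (3). ∎

### 5.2 The spectrum of a filter

A *trajectory* on a segment, or on $\mathbf Z$, is a pair $(u,g)$ satisfying all the equations (2) whose indices lie in it. For $u\in\mathbf C^T$, let $g(u)$ be the input of least Euclidean norm such that $(u,g(u))$ is a trajectory on $[T]$. It exists because $r\ne0$, and it is linear in $u$. Choose an orthonormal basis $e_i$ of $\mathbf C^T$ such that
$$\|g(u)\|_2^2=\sum_i\lambda_i(T)^2|\langle u,e_i\rangle|^2,\qquad0\le\lambda_1(T)\le\dots\le\lambda_T(T).$$
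Exactly $\min(s,T)$ of the $\lambda_i(T)$ vanish. Put $\lambda_i(T)=\infty$ for $i>T$, and let $\nu_T(\lambda)=\#\{i:\lambda_i(T)\le\lambda\}$. The next lemma is a form of Dirichlet–Neumann bracketing.

**Lemma 4** (a) $\nu_{kT}(\lambda)\le k\,\nu_T(\lambda)$.

(b) *There is a subspace of $\mathbf C^T$, of dimension at least $\nu_T(\lambda)-2s$, on which $\|g(u)\|_2\le\lambda\|u\|_2$ and the pair $(u,g(u))$, extended by zeros, is a trajectory on $\mathbf Z$.*

(c) $\nu_n(\lambda)\ge\lfloor n/T\rfloor(\nu_T(\lambda)-2s)$.

**Proof.** A trajectory on $[kT]$ restricts to trajectories on $k$ disjoint windows, so (a) follows from the minimax principle for eigenvalues. Extension by zeros adds only the equations with $1\le t\le s$ or $T<t\le T+s$, which gives (b). Placing copies of the subspace from (b) in disjoint windows gives (c). ∎

We also use the standard hypercube bound. There is an absolute constant $c_1\in(0,1)$ such that, for orthonormal $\phi_1,\dots,\phi_D$ and $0<a\le1$,
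$$\text{the Bayes risk for }x=a\textstyle\sum_k\pm\phi_k\text{, with independent fair signs, is at least }c_1Da^2.\tag{7}$$

### 5.3 Proof of Theorem 2

For $\mu>0$ put $\Sigma_T=\sum_i(1-\mu\lambda_i(T))_+^2$.

$1^0$. We first show that for every trajectory $(x,g)$ on $[n]$ and every $\mu>0$,
$$\mathbf E\|\hat x-x\|_2^2\le(1+O(1)\varepsilon)\left(\mu^2\|g\|_2^2+\Sigma_n\right)+O(1)\varepsilon^{-2}s\ln^2n.\tag{8}$$

Since $\Sigma_T=\int_0^1\nu_T((1-\sqrt v)/\mu)\,dv$, Lemma 4(c) gives $\Sigma_T\le2s+\Sigma_n/\lfloor n/T\rfloor$. In the definition of $\Phi$ take $Se_i=(1-\mu\lambda_i(T))_+e_i$. Then $\|x_w-Sx_w\|_2\le\mu\|g_w\|_2$, so
$$\Phi(I,T)\le\mu^2\|g_{I^+}\|_2^2+\frac J{n-T}\,\Sigma_n+\frac{2sJ}T.\tag{9}$$

Let $M=\lceil\varepsilon^{-2}\ln n\rceil\ge16$. If $n<8M$, apply (3) to the single block $([n],1)$, for which $\Phi\le n$.

Otherwise let $j_*$ be the largest $j$ with $2^{j+2}M\le n$. For $1\le j\le j_*$, the zone $(2^jM,\,3\cdot2^{j-1}M]$ contains $\lfloor M/4\rfloor$ disjoint segments of length $2^{j+1}$. Select the one on which $g$ has the least energy, and make the $j$-th cut at its middle. Make cuts in the same way counting from the right end of $[n]$.

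Use $T=1$ on the two outermost pieces, $T=2^j$ between the $j$-th and $(j+1)$-th cuts, and $T=2^{j_*}$ on the central piece. We obtain $O(1)\ln n$ blocks, each with $M/2\le|I|/T\le8M$. The sets $I^+\setminus I$ are disjoint and lie in the selected segments. Hence
$$\sum\|g_{I^+}\|_2^2\le(1+O(1)/M)\|g\|_2^2,\qquad\sum\frac J{n-T}\le1+\frac{O(1)}M.$$
Now (3) and (9) give (8).

$2^0$. Write $\lambda_i=\lambda_i(n)$, and let $\mu>0$ solve $\sum_i\lambda_i(1-\mu\lambda_i)_+=\mu$. Then
$$\Pi:=\sum_i(1-\mu\lambda_i)_+=\mu^2+\Sigma_n.$$
Take the coordinates $\langle x,e_i\rangle$ to be independent centered complex Gaussians, of variance $(1-\varepsilon)((\mu\lambda_i)^{-1}-1)_+$ if $\lambda_i>0$ and $1/\varepsilon$ otherwise. Then $\mathbf E\|g(x)\|_2^2=1-\varepsilon$, so $x\in W_F^2$ with probability at least $\varepsilon$.

The posterior law is Gaussian, with covariance at most $\mathrm{Id}$ and trace at least $(1-\varepsilon)\Pi$. Let $\tilde x$ be any estimate. Given $y$, the error $\|\tilde x-x\|_2$ has variance at most $1$, by the Gaussian Poincaré inequality. Its conditional mean is therefore at least $\sqrt{(1-\varepsilon)\Pi}-1$. By Cauchy–Schwarz,
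$$\mathbf E\big[\|\tilde x-x\|_2\ \big|\ x\in W_F^2\big]\ge\sqrt{(1-\varepsilon)\Pi}-1-\varepsilon^{-1/2}.$$
It follows that $\Pi\le(1+O(1)\varepsilon)R(F,2)+O(1)\varepsilon^{-2}$. Together with (8), this proves the theorem. ∎

### 5.4 Proof of Theorem 3

Write $R=R(F,p)$, and let $(x,g)$ be a trajectory with $\|g\|_p\le1$. In $1^0$–$4^0$ we assume $p\le2$ and put
$$\theta=\frac1{\max(p,1)}-\frac12,\qquad\beta_T=\frac{(s/T)^\theta}{\lambda_{5s+1}(T)}.$$
Note that $\beta_T=0$ for $T\le5s$.

$1^0$. *For $T>5s$ there is an $s$-dimensional space of trajectories $(u,\gamma)$ on $\mathbf Z$, supported on $[T]$, such that*
$$\|\gamma\|_p\le(8s)^{1/p}s^{-1/2}\beta_T^{-1}\|u\|_2.\tag{10}$$

Let $\lambda=\lambda_{5s+1}(T)$. For $p\ge1$ the claim follows from Lemma 4(b) and $\|\gamma\|_p\le T^\theta\|\gamma\|_2$.

For $p<1$ we need sparse inputs. Let $d=4s$, and let $G$ be the $d\times T$ matrix with the orthonormal rows $g(e_i)^*/\lambda_i(T)$, $s<i\le5s$. For any trajectory $(u,\gamma)$ on $[T]$, the difference $\gamma-g(u)$ is orthogonal to all least-norm inputs. Hence $\|G\gamma\|_2\le\lambda\|u\|_2$.

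There is a set $\Omega$ of at most $2d$ columns with $\mathrm{tr}\,(G_\Omega G_\Omega^*)^{-1}\le T$; we recall the argument of [1]. If $T\le2d$, take all the columns. Otherwise the Cauchy–Binet formula gives, summing over $|\Omega|=2d$,
$$\sum_\Omega\det(G_\Omega G_\Omega^*)=\binom{T-d}{d},\qquad\sum_\Omega\mathrm{tr}\,\mathrm{adj}(G_\Omega G_\Omega^*)=d\binom{T-d+1}{d+1},$$
and the second sum is at most $T$ times the first.

So at least $2s$ eigenvalues of $G_\Omega G_\Omega^*$ are $\ge2s/T$. This gives a $2s$-dimensional space of inputs supported on $\Omega$, on which $\|\gamma\|_2\le\sqrt{T/s}\,\|G\gamma\|_2$. The trajectories on $[T]$ with these inputs form a space of dimension $3s$, and they satisfy $\|\gamma\|_2\le\|u\|_2/\beta_T$. Impose the $2s$ equations needed for extension by zeros, and use $\|\gamma\|_p\le(8s)^{1/p-1/2}\|\gamma\|_2$. This proves (10).

$2^0$. *Put $T_0=c_1ns/(2R)$ and $C_1=16/c_1$. Then*
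$$\beta_T^p\le C_1R\qquad\text{for all }T\le T_0.\tag{11}$$

We may assume $T>5s$. Let $k=\lfloor R/(c_1s)\rfloor+1$. By (4), $k\le2R/(c_1s)$, so $kT\le n$. Place copies of the space from $1^0$ in $k$ disjoint windows. By (10), $u$ determines $\gamma$, and $W_F^p$ contains a cube as in (7) with
$$D=ks,\qquad a=\min\{1,\ \beta_T(8ks)^{-1/p}\}.$$
Since $c_1ks>R$, (7) forces $a<1$. Thus $\beta_T^p<8ks\le C_1R$.

$3^0$. *Let $(I,T)$ be a block with $|I|=T\le T_0$, where $T$ is a power of two. Then*
$$\Phi(I,T)\le10s+O(1)\ln n\,\big(C_1R\,\|g_{I^+}\|_p^p\big)^{2/p}.\tag{12}$$

Take for $S$ the projector onto the first $\min(5s,T)$ vectors $e_i$. Its variance term is at most $10s$. Write $\mathrm{Id}-S=\sum_jP_j$, where $P_j$ projects onto the $e_i$ with $5s2^j<i\le5s2^{j+1}$, and $j\ge0$ satisfies $5s2^j<T$.

By Lemma 4(a), these indices satisfy $\lambda_i(T)\ge\Lambda_j:=\lambda_{5s+1}(T/2^j)$. Hence $\|P_ju\|_2\le\|\gamma\|_2/\Lambda_j$ for every trajectory $(u,\gamma)$ on $[T]$. It follows that $P_ju=M_j\gamma$ for a matrix $M_j$ with $\|M_j\|\le1/\Lambda_j$ and rank at most $5s2^j$.

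The same matrix serves all windows. Consider the operator
$$g_{I^+}\mapsto\big(T^{-1/2}M_jg_w\big)_w.$$
Each time point occupies each position in a window at most once. So the norm of this operator from $\ell_2$ to $\ell_2$ is at most $1/\Lambda_j$, and its norm from $\ell_1$ to $\ell_2$ is at most
$$T^{-1/2}\|M_j\|_{\rm F}\le(5s2^j/T)^{1/2}/\Lambda_j.$$
Use the Riesz–Thorin theorem if $p\ge1$, and $\|\cdot\|_1\le\|\cdot\|_p$ if $p<1$. In both cases,
$$\frac1T\sum_w\|P_jx_w\|_2^2\le5\,\beta_{T/2^j}^2\,\|g_{I^+}\|_p^2.$$
Summing over $j$ and applying (11) gives (12).

$4^0$. Consider the dyadic segments $I=(iT,(i+1)T]$, each with window length $T=|I|$. Call $I$ *good* if it is a single point of $[n]$, or if
$$I^+\subset[n],\qquad T\le T_0,\qquad C_1R\,\|g_{I^+}\|_p^p\le(s/\ln n)^{p/2}.$$
The maximal good segments partition $[n]$. Each has $\Phi\le O(1)s$, by (12) or, for single points, because $\Phi\le1$.

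The parent of a maximal good segment meets $[n]$, has length at most $2n$, and is not good. We count such segments.

- At each length, $O(1)$ of them violate the first condition.
- Among the others, at most $2n/T_0$ in total violate the second.
- At each length, at most $3C_1R(\ln n/s)^{p/2}$ violate the third, since each point lies in at most three sets $I^+$.

The partition therefore has at most
$$O(1)\left[\ln n+R/s+Rs^{-p/2}\ln^2n\right]\le O(1)\,Rs^{-p/2}\ln^2n$$
blocks, where we used (4). Each block contributes $O(1)\varepsilon^{-2}s\ln n$ to (3). This proves the theorem for $p\le2$.

$5^0$. Let $p>2$ and $L=n^{1/2-1/p}$, so that $\|g\|_2\le L$. Fix $\lambda>0$, and suppose that $D=\nu_n(\lambda)-2s$ is positive.

Call an $n$-th root of unity $z$ *admissible* if $|q(z)|\le\lambda|r(z)|$. We claim that there are at least $D$ admissible roots. Otherwise the subspace of Lemma 4(b), with $T=n$, contains some $u\ne0$ whose generating polynomial vanishes at all of them. With $\gamma=g(u)$ we have $q(z)u(z)=r(z)\gamma(z)$. So $|\gamma(z)|>\lambda|u(z)|$ at every $n$-th root of unity where $u(z)\ne0$. By Parseval's identity this contradicts $\|\gamma\|_2\le\lambda\|u\|_2$.

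For $D$ admissible roots $z_k$, the vectors $\phi_k(t)=n^{-1/2}z_k^{-t}$ are orthonormal and have inputs $b_k\phi_k$ with $|b_k|\le\lambda$. By Hoeffding's inequality and a union bound over $t$, the input of $a\sum_k\pm\phi_k$ has $\ell_p$-norm at most $O(1)a\lambda\sqrt{D\ln n}/L$, except with probability $c_1/8$.

Take the largest $a\le1$ for which this bound is at most $1$. An estimate projected onto the cube has loss at most $4Da^2$. So (7) gives
$$R\ge c_1Da^2/2\ge c_2\min\{D,\ L^2/(\lambda^2\ln n)\}$$
with an absolute constant $c_2>0$.

Now choose $\lambda$ by $L^2/\lambda^2=2R\ln n/c_2$. Then $\nu_n(\lambda)\le2s+R/c_2$. For $\mu=1/\lambda$ we have $\Sigma_n\le\nu_n(\lambda)$, so (8) bounds the risk by $O(1)[R\ln n+\varepsilon^{-2}s\ln^2n]$. In view of (4), the proof is complete. ∎

### 5.5 Proof of Theorem 4

We may assume that $n$ is large in terms of $p$ and that $\varepsilon\ge n^{-1/2}$, since otherwise $\bar x=y$ suffices. Split $y$ into $y^1,y^2,y^3$, with noise variances $(1-\varepsilon)^{-1}$, $2/\varepsilon$ and $2/\varepsilon$. Let $z$ be $y^2$ rounded to the nearest vector of Gaussian integers. We argue conditionally on $z$.

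$1^0$. *Labelling the filters.* To a filter $F$ of order $s$ attach the subspace
$$\{(a,e,g)\in\mathbf C\times\mathbf C^n\times\mathbf C^n:\ (az+e,\,g)\text{ is a trajectory on }[n]\}.$$
It is the kernel of a matrix $M_F$ of full row rank which is linear in $(q,r)$. Its projector is $P_F=\mathrm{Id}-M_F^*(M_FM_F^*)^{-1}M_F$. The entries of $P_F$ are bounded by $1$. They are ratios of polynomials of degree at most $2n$ in $4(s+1)$ real variables, with a positive common denominator.

Let $b=10/\min(p,1)$. The *label* of $F$ consists of $s$ and of the real and imaginary parts of the entries of $P_F$, rounded down to multiples of $n^{-b}$. For given $s$, the label is determined by the signs of $O(1)n^{b+2}$ polynomials.

By [21, 19], $m$ real polynomials of degree at most $d$ in $k$ variables have at most $(O(1)dm)^k$ sign patterns, zeros included. So there are at most $n^{C_ps}$ labels of order $s$, however large $z$ is.

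$2^0$. *Filters with the same label are interchangeable near $z$.* Let $F$ and $F'$ have the same label. Let $x\in W_F^p$ have input $g$, and assume $\|x-z\|_2\le n^2$.

The vector $v=(1,x-z,g)$ has norm at most $2n^2$ and satisfies $P_Fv=v$. Hence $(a',e',g')=P_{F'}v$ is within $O(1)n^{3-b}$ of $v$. The pair $(z+e'/a',\,g'/a')$ is a trajectory of $F'$, and $\|g'/a'\|_p\le1+1/n$. Thus $x$ is within $O(1)n^{-5}$ of a point $x'\in(1+1/n)W_{F'}^p$.

$3^0$. *The estimate.* For each label choose a representative $F'$ whose risk $R(F',p)$ is within $1$ of the infimum over that label. The classes are star-shaped about zero, and noise can always be added. By scaling, there is therefore an estimate based on $y^1$ whose risk on $(1+1/n)W_{F'}^p$ is at most
$$(1+1/n)^2(1-\varepsilon)^{-1}R(F',p)+1.$$
Project this estimate onto the ball of radius $2n^2$ about $z$.

These estimates, together with $y^1$ itself, are our candidates. Give weight $(C_p+1)s\ln n+1$ to a candidate of order $s$, and weight $1$ to $y^1$. Let $\bar x$ be selected by Lemma 1 using $y^3$.

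Suppose $x\in W_F^p$ and $\|x-z\|_2\le n^2$. The candidate for the label of $F$ has loss at most $16n^4$. The laws of $y^1$ under $x$ and $x'$ differ by $O(1)n^{-5}$ in total variation. Using (4), we see that the risk of this candidate at $x$ is at most $(1-\varepsilon)^{-1}R(F,p)+O(1)$. Lemma 1 then gives the required bound.

Finally, the event $\|x-z\|_2>n^2$ has probability $O(1)n^{-2}$, by Markov's inequality. On that event, the candidate $y^1$ keeps the conditional risk below $O(1)n$. ∎

### 5.6 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** All sequences are restricted to $[n]$, and inputs are extended by zeros. Every $x\in W_F^p$ has the form $x^0+h*g$, where $\|g\|_p\le1$ and $x^0$ lies in the $s$-dimensional space $E_0$ of solutions with zero input.

Let $E$ be a subspace, and suppose that $x$ is within $\Delta$ of the convex set $E+\{h*g':\|g'\|_1\le b\}$. Let $\tilde x$ be the least squares estimate on this set, and let $P$ be the projector onto $E^\perp$. The error of $\tilde x$ along $E$ is the projection of the noise, and
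$$\|P(\tilde x-x)\|_2^2\le\Delta^2+4b\max_{t\in[n]}|\langle\xi,Ph_{\cdot-t}\rangle|.$$
Therefore
$$\mathbf E\|\tilde x-x\|_2^2\le\dim E+\Delta^2+O(1)\,b\,\|h\|_2\sqrt{\ln n}.\tag{13}$$

Split $g$ into its entries of modulus greater than $\vartheta$ and the rest.

If $1\le p\le2$, the first part has $\ell_1$-norm at most $\vartheta^{1-p}$, and the second has squared $\ell_2$-norm at most $\vartheta^{2-p}$. Apply (13) with $E=E_0$, $b=\vartheta^{1-p}$, $\Delta^2=\|\hat h\|_\infty^2\vartheta^{2-p}$ and $\vartheta=\|h\|_2/\|\hat h\|_\infty^2$.

If $p<1$, take $\vartheta=1/\|h\|_2$. The first part has a support $\Omega$ of size at most $\|h\|_2^p$, and the second has $\ell_1$-norm at most $b=\vartheta^{1-p}$. Apply (13) with $\Delta=0$ and $E=E_0+\mathrm{span}\{h_{\cdot-t}:t\in\Omega\}$. To deal with the unknown $\Omega$, split the observation in two and use Lemma 1 with the weights $|\Omega|\ln n+1$. ∎

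**Proof of Lemma 3.** Here $C$ denotes constants depending only on $d$. Let $z=e^{\mathbf i\omega}$ and $z_j=e^{\mathbf i\omega_j}$. Let $\delta_j\in[-\pi,\pi]$ equal $\omega-\omega_j$ modulo $2\pi$, and put $\varrho=\min_{j\in V}|\delta_j|$.

$1^0$. Define a monic polynomial $P$ of degree $dm$ by assigning $d$ roots to each $m$-th root of unity $\zeta=e^{2\pi\mathbf il/m}$. These are the $z_j$ with $j\in V$ and $j\equiv l\pmod m$, completed by copies of $(1+m^{-2})\zeta$. All of them are within $m^{-2}$ of $\zeta$.

Given $z$, let $\zeta$ be the nearest $m$-th root of unity. The other $m$-th roots of unity are at distance at least $2/m$ from $z$. So the product of the factors of $|P(z)|$ assigned to them is within a factor $C$ of
$$\Big|\frac{z^m-1}{z-\zeta}\Big|^d\in[(2m/\pi)^d,\ m^d].$$
Each of the remaining $d$ factors is at most $3$. Each is also at least $N^{-3}/\pi$, except possibly the one for the nearest $z_j$, which is at least $2\varrho/\pi$. Hence $u(\omega)=|P(z)|^2$ satisfies
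$$N^{-C}\varrho^2\le u\le N^C.$$

$2^0$. For $j\in V$ let $u_j(\omega)=|P(z)/(z-z_j)|^2$. Then $u_j(\omega_j)\ge N^{-C}$. Bernstein's inequality bounds $u''$, and hence $u_j$, by $N^C$. Put
$$v(\omega)=\sum_{j\in V}\sin(\omega-\omega_j)\frac{u_j(\omega)}{u_j(\omega_j)},\qquad Q=\eta+u+\mathbf iv.$$
The functions $u$ and $v$ are real trigonometric polynomials of degree at most $dm$, independent of $\eta$. Clearly $\mathrm{Re}\,Q>0$. At each $\omega_j$ with $j\in V$ we have $u=u'=v=0$ and $v'=1$.

By Bernstein's inequality again, there is $\Lambda$ with $2N^3\le\Lambda\le N^C$ such that
$$u\ge\varrho^2/\Lambda,\qquad|Q-(\eta+\mathbf i\delta_j)|\le\Lambda\delta_j^2/2\quad(j\in V).$$

$3^0$. Suppose that $|\delta_j|\le1/\Lambda$ for some $j\in V$. Then $|Q|\ge|\eta+\mathbf i\delta_j|/2$, so
$$\Big|\frac1Q-\frac1{\eta+\mathbf i\delta_j}\Big|\le\Lambda,$$
and $|\eta+\mathbf i\delta_{j'}|^{-1}\le\Lambda$ for all other $j'\in V$.

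Otherwise $|1/Q|\le1/u\le\Lambda^3$, and $|\eta+\mathbf i\delta_j|^{-1}\le\Lambda$ for all $j\in V$.

In both cases $|1/Q-\sum_{j\in V}(\eta+\mathbf i\delta_j)^{-1}|\le N^C$. Since $(1-e^{-w})^{-1}-w^{-1}$ is bounded for $0<\mathrm{Re}\,w<1$, $|\mathrm{Im}\,w|\le\pi$, the lemma follows. ∎
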